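# Error accumulation in blind source separation based on endpoint estimation: a sharp moment threshold for orthogonal deflation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Blind source separation; Endpoint estimation; Deflation; Whitening; Consistency; Heavy tails

## Abstract

Sources that are bounded on one side can be extracted one after the other by minimizing the least absolute endpoint of the output. When the distributions are known, this works under an exact orthogonality constraint. This paper shows that the property does not carry over to samples. We consider $N$ noiseless observations of a fixed number $n$ of independent, non-negative, unbounded sources with an atom at zero. The endpoint is estimated from a fixed number of order statistics and minimized globally. Orthogonal deflation is then consistent if the sources have moments of order $2(n-2)$, and for $n\geq4$ no lower order suffices. For sources with distinct endpoints and power tails of index $\nu>2$, each step can multiply the error by $N^{1/\nu}$. If moreover $n\geq\nu/2+3$, one output is arbitrarily close to an equal mixture of two sources, with a probability that does not vanish as $N$ grows. In contrast, any vanishing tolerance on orthogonality that is large compared to $N^{-1/2}$ gives exact recovery, with probability tending to one, as soon as the variances are finite.

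## 1. Introduction

Many methods for blind source separation whiten the mixtures and then extract the sources one at a time, each demixing vector being orthogonal to the previous ones [3]. The known weakness of this deflation procedure is that an inaccurate vector passes its error on to the next ones.

For smooth contrasts, the weakness is mild. Whitening induces an error of order $N^{-1/2}$ [2], and deflation-based FastICA attains this rate for every source [7,9]. With the kurtosis, eighth moments suffice whatever the number of sources [7]. Deflation errors have also been controlled in tensor decomposition [8] and in high-dimensional independent component analysis (ICA) [1]. For principal components, the bounds of [6] grow quickly with the number of steps, but remain proportional to the error of a single step. In these works, accumulation affects the constants and not the rate.

Lee, Vrins and Verleysen [5] introduced the least absolute endpoint (LAE), which extends the range to sources that are bounded on a single side. Their Corollary 1 states that orthogonal deflation with the true LAE recovers such sources. Their algorithm, however, enforces only a loose orthogonality, in the line of [4], and this choice is motivated heuristically.

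This paper determines how far their corollary extends to samples. We study non-negative unbounded sources with an atom at zero, such as the sparse sources in [5], and a fixed number $q$ of order statistics. The case looks favorable, since the first source is recovered without any error. Nevertheless, the following holds.

- Orthogonal deflation is consistent under $2(n-2)$ moments, and this order is sharp for $n\geq4$ (Theorems 2 and 3).
- With distinct endpoints and tails of index $\nu>2$, the error of the $k$th output has exact order $N^{(k-1)/\nu-1/2}$, for $2\leq k<n$ and $k-1<\nu/2$. For $n\geq\nu/2+3$, an output can have a signal-to-interference ratio (SIR) close to 0 dB. These lower bounds hold with probability bounded away from zero (Theorem 3).
- At the threshold, and for $q=1$, the probability of failure can approach $1/2$ (Theorem 4).
- A vanishing tolerance $\tau$ on orthogonality removes the problem if $\tau\sqrt N\to\infty$, and does not if $\tau=O(N^{-1/2})$ (Theorems 1 and 3).

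To our knowledge, this is the first example in ICA where deflation alone makes a contrast inconsistent, and where the number of moments required grows with the number of sources. The lower bounds are the main contribution. Theorem 1 is elementary, and exact recovery of sparse sources is well known for other criteria [11].

The mechanism is the following. Suppose that output $k-1$ contains source $k$ with a small positive weight $\beta$. Orthogonality forces output $k$ to contain source $k-1$ with weight about $-\beta$. The unbounded side of source $k-1$ then moves the estimated endpoint by about $\beta N^{1/\nu}$. The minimizer can cancel the responsible outlier by adding source $k+1$ with a positive weight of that order, and the process repeats.

Section 2 describes the framework. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 constructs sources for which failure is frequent, and Section 6 concludes.

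## 2. The framework of deflation

### 2.1. Sources

We observe $\mathbf x(t)=\mathbf A\mathbf s(t)$ for $1\leq t\leq N$, where $\mathbf A$ is invertible and the vectors $\mathbf s(t)$ are i.i.d. The number $n\geq3$ of sources is fixed. The following is assumed throughout.

**(S)** The sources $s_i$ are independent, non-negative and unbounded, with unit variance and $P(s_i=0)>0$.

The LAE of the $i$th centered source is thus its former mean $\theta_i=\mathrm E\{s_i\}>0$. The lower bounds also use the following assumption.

**(T$_\nu$)** We have $\theta_1<\dots<\theta_n$, and $P(s_i>x)\sim\kappa_ix^{-\nu}$ as $x\to\infty$, with $\kappa_i>0$ and $\nu>2$.

Under (T$_\nu$), all moments of order lower than $\nu$ are finite.

### 2.2. Whitening and estimation of the contrast

Let $\hat\sigma_i$ be the sample standard deviation of $s_i$, and $\xi_i(t)\doteq s_i(t)/\hat\sigma_i$. Let $\mathbf m$ and $\mathbf R$ be the sample mean and covariance of $\boldsymbol\xi$, and $\rho\doteq\max_{i\neq j}|R_{ij}|$. Any linear combination of the whitened mixtures reads $\mathbf c\cdot(\boldsymbol\xi(t)-\mathbf m)$. The inner product of two demixing vectors becomes $\langle\mathbf c,\mathbf c'\rangle\doteq\mathbf c\mathbf R\mathbf c'^T$. We write $c(i)$ for the entries of $\mathbf c$, $\mathbf c^\pm$ for its positive and negative parts, and $\mathbf e_i$ for the basis vectors.

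Call $-\mathbf c\cdot\boldsymbol\xi(t)$ the *value* of observation $t$ for $\mathbf c$, and let $D(\mathbf c)$ be the average of the $q$ largest values. The estimator (6) of [5] is $\min\{F(\mathbf c),F(-\mathbf c)\}$, where
$$F(\mathbf c)\doteq\mathbf c\cdot\mathbf m+D(\mathbf c).$$
The function $F$ is non-negative and positively homogeneous.

### 2.3. Orthogonality constraint

Given a tolerance $\tau\geq0$, a vector $\mathbf c$ is *feasible* at step $k$ if
$$\langle\mathbf c,\mathbf c\rangle=1\quad\text{and}\quad|\langle\mathbf c,\mathbf c_j\rangle|\leq\tau\ \text{ for all }j<k.$$
The row $\mathbf c_k$ is a feasible vector that globally minimizes the estimated LAE. The feasible set is symmetric, so we choose the sign such that $\mathbf c_k$ minimizes $F$. All results hold for every choice of minimizers. Orthogonal deflation corresponds to $\tau=0$.

The error of row $k$ is $d_k\doteq\min_{i,\pm}\|\mathbf c_k\pm\mathbf e_i\|$. Deflation is *consistent* if $\max_kd_k\to0$ in probability.

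## 3. Upper bounds on the separation error

### 3.1. Properties of the estimated contrast

We call a sequence of samples *regular* if it satisfies three conditions:

- $\mathbf m\to\boldsymbol\theta$ and $\rho\to0$.
- At least $q$ observations are zero.
- For each $i$, at least $q$ observations have the form $\boldsymbol\xi(t)=x\mathbf e_i$ with $x\geq\Lambda$, where $\Lambda\to\infty$.

If $q=o(N)$, these conditions hold on events whose probability tends to one. Indeed, each required kind of observation has positive probability for fixed $\Lambda$, so it suffices to let $\Lambda$ grow slowly. Moreover $\rho=O_P(N^{-1/2})$, because the product of two distinct centered sources has unit variance.

Lemmas 1 and 2 are deterministic. They concern regular sequences with $\tau\to0$, and their inequalities hold from some rank on. Let $M$ be the maximum over $i$ of the average of the $q$ largest $\xi_i(t)$.

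**Lemma 1** (*Properties of $F$*).

$\mathscr P_1$: $\Lambda\|\mathbf c^-\|_\infty\leq D(\mathbf c)\leq M\|\mathbf c^-\|_1$.

$\mathscr P_2$: $F(\mathbf c)\geq\sum_im_i|c(i)|+\frac\Lambda2\|\mathbf c^-\|_\infty$.

$\mathscr P_3$: *Let $\langle\mathbf c,\mathbf c\rangle=1$, $\mathbf c=\mathbf e_k+o(1)$ and $\delta\doteq\sum_{i\neq k}|c(i)|$. Then $c(k)=1+o(\delta)$ and*
$$F(\mathbf c)=m_k+\sum_{i\neq k}m_ic(i)+D(\mathbf c)+o(\delta).\tag1$$
*If moreover $F(\mathbf c)\leq m_k+\Delta$, then $\delta+D(\mathbf c)\leq C\Delta$, where $C$ depends only on $\boldsymbol\theta$.*

**Proof.** The observations required by regularity give the lower bound in $\mathscr P_1$. The upper bound follows from $-\mathbf c\cdot\boldsymbol\xi\leq\mathbf c^-\cdot\boldsymbol\xi$. Since $\mathbf c\cdot\mathbf m=\sum_im_i|c(i)|-2\mathbf m\cdot\mathbf c^-$ and $\Lambda\to\infty$, we get $\mathscr P_2$.

The normalization reads $1=c(k)^2+O(\rho\delta+\delta^2)$, which yields $c(k)=1+o(\delta)$ and (1). Finally, $\mathscr P_2$ gives $F(\mathbf c)\geq m_k+\frac\delta2\min_i\theta_i$. This bounds $\delta$, and (1) then bounds $D(\mathbf c)$. □

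### 3.2. A single deflation step

Suppose that $\mathbf c_j=\mathbf e_j+o(1)$ for all $j<k$. Define $\mathbf g_j$ by $g_j(j)=0$ and by requiring that $\mathbf c_j\mathbf R$ be a scalar multiple of $\mathbf e_j+\mathbf g_j$. The scalar is $1+o(1)$, and
$$g_j(i)=(1+o(1))\big(c_j(i)+R_{ji}+o(\rho)\big),\qquad i\neq j.\tag2$$
Every feasible vector satisfies
$$|c(j)+\mathbf g_j\cdot\mathbf c|\leq2\tau,\qquad j<k.\tag3$$
Given $\mathbf v$ supported on $\{k,\dots,n\}$, let $\tilde{\mathbf v}=\mathbf v+\mathbf b$ be orthogonal to the previous rows, with $\mathbf b$ supported on $\{1,\dots,k-1\}$. This means that
$$b(j)=-\mathbf g_j\cdot\mathbf v-\mathbf g_j\cdot\mathbf b,\qquad j<k.\tag4$$
As $\mathbf g_j=o(1)$, the solution is unique and $\mathbf b=O(\max_j|\mathbf g_j\cdot\mathbf v|)$. We shall also use the implication
$$\langle\mathbf c_k,\tilde{\mathbf v}\rangle\geq0\ \Longrightarrow\ F(\mathbf c_k+\tilde{\mathbf v})\geq F(\mathbf c_k).\tag5$$
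It holds because $\mathbf c_k+\tilde{\mathbf v}$ has norm at least one, so that normalizing it gives a feasible vector and does not increase $F$.

**Lemma 2** (*Extraction of one source*). *Let $\mathbf c_j=\mathbf e_j+o(1)$ for $j<k$.*

*(a) If some feasible vector has $F\leq\min_{l\geq k}\theta_l+o(1)$, then $\mathbf c_k=\mathbf e_l+o(1)$ for an index $l\geq k$ that attains this minimum.*

*(b) If $\max_{j<k}\|\mathbf c_j-\mathbf e_j\|+\rho+\tau\leq\varepsilon$ and $\varepsilon M\to0$, then (a) applies and $\|\mathbf c_k-\mathbf e_l\|+D(\mathbf c_k)=O(\varepsilon M)$.*

**Proof.** By (3) and $\mathscr P_2$, any limit point $\mathbf c$ of $\mathbf c_k$ is a non-negative unit vector supported on $\{k,\dots,n\}$, with $\boldsymbol\theta\cdot\mathbf c\leq\min_{l\geq k}\theta_l$. Since $\|\mathbf c\|_1>1$ unless $\mathbf c$ is a basis vector, (a) follows.

In case (b), we have $\tilde{\mathbf e}_l=\mathbf e_l+O(\varepsilon)$ for each $l\geq k$. After normalization, this vector is feasible and has $F\leq m_l+O(\varepsilon M)$ by $\mathscr P_1$. We conclude with (a) and $\mathscr P_3$. □

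### 3.3. Loose, tight and symmetric constraints

**Theorem 1** (*Loose orthogonality*). *Assume (S), $q=o(N)$, $\tau\to0$ and $\tau\sqrt N\to\infty$. With probability tending to one, the rows are exactly the $n$ basis vectors.*

**Proof.** We have $\rho\leq\tau$ with probability tending to one. If the previous rows are distinct basis vectors, every remaining $\mathbf e_l$ is then feasible, and $F(\mathbf e_l)=m_l$. Up to renumbering, Lemma 2(a) gives $\mathbf c_k=\mathbf e_l+o(1)$. Property $\mathscr P_3$ with $\Delta=0$ gives $\mathbf c_k=\mathbf e_l$. □

**Theorem 2** (*Tight orthogonality*). *Assume (S), $q=o(N)$ and $\tau=O(N^{-1/2})$, and let $2\leq k\leq n-1$.*

*(a) If all sources have a finite moment of order $\nu\geq2$, then*
$$d_k=o_P\big(N^{-1/2}(N/q)^{(k-1)/\nu}\big),$$
*provided that the sequence in brackets is bounded. If it is bounded for $k=n-1$, deflation is consistent. In particular, it is consistent whenever $\nu\geq2(n-2)$.*

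*(b) Under (T$_\nu$) and for fixed $q$, we have $d_k=O_P(N^{(k-1)/\nu-1/2})$ if $k-1<\nu/2$. Deflation is consistent if $n<\nu/2+2$.*

**Proof.** As in Theorem 1, the first row is exact with probability tending to one. By induction, Lemma 2(b) gives $d_k=O_P(N^{-1/2}M^{k-1})$ as long as this bound tends to zero in probability. If the first $n-1$ rows are consistent, then so is the last one, by (3).

It remains to bound $M$. For any $x>0$, the average of the $q$ largest $s_i(t)$ is at most
$$x+\Big(\frac1q\sum_ts_i(t)^\nu\,1\{s_i(t)>x\}\Big)^{1/\nu}.$$
In case (a), the law of large numbers and a large $x$ give $M=o_P((N/q)^{1/\nu})$. In case (b), a union bound gives $M=O_P(N^{1/\nu})$. □

The growing number of moments is due to deflation, and not to whitening alone.

**Proposition 1** (*Symmetric separation*). *Assume (S) and $q=o(N)$. Minimizing the product of the $n$ estimated LAEs over all orthonormal bases is consistent.*

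**Proof.** The rows of $\mathbf R^{-1/2}$ are orthonormal for $\langle\cdot,\cdot\rangle$. They have $F\leq m_i+O(\rho M)$, and $\rho M=o_P(1)$ by the above bound with $\nu=2$. The minimal product is therefore bounded. By $\mathscr P_2$ each factor is bounded away from zero, so each factor is bounded. By $\mathscr P_2$ again, the negative parts of the rows tend to zero. Any limit point is a non-negative orthogonal matrix, hence a permutation, as in [10]. □

## 4. Lower bounds on the separation error

In this section we assume (S) and (T$_\nu$), $q$ is fixed, and $\tau\leq T/\sqrt N$ for a constant $T\geq0$. We describe an event on which the error propagates along a prescribed tree. We then show that this event has non-vanishing probability.

### 4.1. A family of unfavorable samples

Fix integers $h\geq1$, $L\geq2$ and $r\geq1$ with $n\geq h+L-2+2r$. The sources are arranged as follows.

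- Sources $1,\dots,h$ have level 0.
- Sources $h,\dots,h+L-2$ form the *trunk*. In the trunk, source $h+\ell$ has level $\ell$ and is the parent of the next one.
- The last trunk source is the parent of the next $r$ sources. These *branches* have level $L-1$, and are siblings of each other.
- Each branch $k$ is the parent of the *leaf* $\bar k\doteq k+r$.

Choose $J$ such that $P(1\leq s_i\leq J)>0$ for all $i$, and let $\lambda\doteq\theta_1/(4\theta_n)$. Given a small $\eta>0$, write $I(x)\doteq[x,(1+\eta)x]$. Choose $H\geq\max\{1/\eta,2J/\lambda\}$ so large that $P(s_i\in I(H))>0$ for all $i$. For $a>0$, put
$$u\doteq aN^{1/\nu},\qquad\beta_\ell\doteq\frac{T+1}{\eta\sqrt N}\Big(\frac u\eta\Big)^\ell.$$
Notice that $\tau\leq\eta\beta_0$. The event $\Omega_N$ consists of five conditions.

1. For each $i$, there are $q$ *axial* observations, with $s_i\in I(4nu)$ and all other entries zero.
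2. Whenever $j$ is the parent of $k$ and $k$ is the parent of $l$, there are $q$ *relays* of type $(j,k,l)$. In these observations, $s_j\in I(Hu/\eta)$, $s_l\in I(H)$, the siblings of $k$ lie in $[1,J]$, and all other entries, including $s_k$, are zero.
3. The other observations are *ordinary*: their entries are at most $u$. At least $q$ of them are zero.
4. For $i<j$, we have $R_{ij}\in I(\beta_0)$ if $i=h$ and $j$ is a child of $h$. Otherwise $-R_{ij}\in I(\beta_0)$.
5. $\|\mathbf m-\boldsymbol\theta\|+\max_i|\hat\sigma_i-1|\leq\zeta_N$, where $\zeta_N\to0$ so slowly that this has probability tending to one.

**Lemma 3** (*Probability of $\Omega_N$*). *For fixed $\eta$ and $a$, we have $\liminf_NP(\Omega_N)>0$.*

**Proof.** Condition 5 and the existence of $q$ zero observations have probability tending to one, so we ignore them. The number $Q$ of axial observations and relays does not depend on $N$. By (T$_\nu$), each of their types has probability of order $1/N$. Their positions can be chosen in $\binom NQ$ ways, which give disjoint events. The other observations are all ordinary with probability $(1-O(1/N))^{N-Q}$. Hence the probability of conditions 1–3 is bounded away from zero.

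Now condition on the positions and values of these $Q$ observations, and on the others being ordinary. The latter are i.i.d., with independent entries distributed as $s_i$ given $s_i\leq u$. The products of two distinct centered entries are uncorrelated. Their variances tend to one, and they have bounded moments of some order greater than two. Lyapunov's central limit theorem thus applies to their sums.

Each of the $Q$ special observations has a single large entry, and contributes $O(u)=o(\sqrt N)$ to these sums. Centering at the sample mean has a negligible effect, and $\hat\sigma_i\to1$. Therefore the $\sqrt NR_{ij}$, $i<j$, converge to independent standard Gaussian variables. Condition 4 asks that they lie in a fixed box, which has positive limiting probability. □

### 4.2. Propagation of the error

Below, $C$ denotes constants that depend only on $n$ and the source distributions. We write $x\approx y$ if $|x/y-1|\leq C\eta$ from some rank on. The symbols $O$ and $o$ may depend on $\eta$, which is fixed and small enough.

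**Lemma 4** (*Propagation*). *Consider a sequence of samples in $\Omega_N$, where $a$ may vary, such that $N\to\infty$, $u\to\infty$ and $\beta_{L-1}\to0$. Every $k$ of level $\ell\leq L-1$ satisfies the following.*

*(i) $\mathbf c_k=\mathbf e_k+O(\beta_\ell)$, and $g_k(l)\approx\beta_\ell$ for each child $l$ of $k$. If $\ell\geq1$, then also $c_k(l)\approx\beta_\ell$.*

*(ii) If $k$ has level 0 or is a branch, then $g_k(l)<0$ for every $l>k$ that is not a child of $k$.*

*(iii) If $k$ is a branch, then all entries of $\mathbf g_k$ except $g_k(\bar k)$ are $O(\beta_{L-2})$.*

**Proof.** The sequence is regular with $\Lambda=3nu$, and $M=O(u)$. We use induction on $k$ and write $\mathbf c=\mathbf c_k$.

*Step 1: level 0.* We show that $\mathbf c=\mathbf e_k+O(\beta_0)$ and that $c(l)=0$ for $l>k$. Then (i) and (ii) follow from (2) and condition 4.

If this holds for all $j<k$, then $g_j(k)\approx-\beta_0$. By (4), $\tilde{\mathbf e}_k$ is non-negative, so that its normalization has $F=m_k+O(\beta_0)$. Lemma 2(a) and $\mathscr P_3$ give $\mathbf c=\mathbf e_k+O(\beta_0)$, and (3) gives $c(j)\approx\beta_0$ for $j<k$.

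Let $\mathbf y$ be the part of $\mathbf c$ supported on $\{k+1,\dots,n\}$, and suppose that $y\doteq\|\mathbf y\|_1>0$. Take $\mathbf v=-\mathbf y+\lambda y\mathbf e_k$. Then $\mathbf b=O(\beta_0y)$, so $\mathbf c+\tilde{\mathbf v}$ is non-negative. By $\mathscr P_1$ and $\mathscr P_2$,
$$F(\mathbf c+\tilde{\mathbf v})=\sum_{i\leq k}m_ic(i)+(\lambda m_k+o(1))y<\sum_im_i|c(i)|\leq F(\mathbf c).$$
Since $\langle\mathbf c,\tilde{\mathbf v}\rangle=(\lambda+o(1))y>0$, this contradicts (5).

*Step 2: amplification at level $\ell\geq1$.* Let $\pi$ be the parent of $k$ and $\mathscr K$ the set of its children. Put $\beta\doteq\beta_{\ell-1}$ and $\beta'\doteq\beta_\ell=\beta u/\eta$, so that $\beta u=o(1)$. The induction hypothesis and (2) give three facts about the indices $j<k$:

- All entries of $\mathbf g_j$ are $O(\beta)$, except $g_j(\bar j)\approx\beta'$ when $j$ is a sibling of $k$.
- $g_\pi(k)\approx\beta$.
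- For $j\neq\pi$, either $g_j(k)<0$ or $\mathbf g_j=o(\beta)$.

We first build a competitor. Let $\mathbf v=\mathbf e_k+(1+C_1\eta)\beta'\sum_{l\in\mathscr K}\mathbf e_l$, with a large enough constant $C_1$. By (4), $\mathbf b=O(\beta)$ and $b(j)=-g_j(k)+o(\beta)$. Thus $b(\pi)\approx-\beta$, and $b^-(j)=o(\beta)$ for $j\neq\pi$. The values for $\tilde{\mathbf v}$ are bounded as follows.

- Ordinary and axial observations have values at most $C\beta u$.
- Relays whose first index is not $\pi$ have values at most $o(\beta u)$.
- Relays of type $(\pi,k',l)$ with $k'\neq k$ have negative values, since $\xi_k\geq1-o(1)$ and $\beta u=o(1)$.
- Relays of type $(\pi,k,l)$ have values at most $(1+C\eta)\beta'H-(1+C_1\eta)\beta'H$, which is negative.

Hence $D(\tilde{\mathbf v})\leq C\beta u=C\eta\beta'$. The norm of $\tilde{\mathbf v}$ is $1+o(\beta')$, and we obtain
$$F(\mathbf c)\leq m_k+\beta'\sum_{l\in\mathscr K}\theta_l+C\eta\beta'.\tag6$$
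Lemma 2(a), $\mathscr P_3$ and $\mathscr P_1$ now give
$$\sum_{i\neq k}|c(i)|+D(\mathbf c)\leq C\beta',\qquad\mathbf c^-=O(\beta),$$
and (3) gives $c(\pi)\approx-\beta$.

For $l\in\mathscr K$, the $q$ relays of type $(\pi,k,l)$ show that
$$C\beta'\geq D(\mathbf c)\geq(1-C\eta)\beta'H-(1+C\eta)Hc^+(l)-CJ\beta'.$$
As $H\geq1/\eta$, it follows that $c(l)\geq(1-C\eta)\beta'$. Insert these lower bounds into (1), and use $D(\mathbf c)\geq0$ and $\mathbf c^-=o(\beta')$. Comparison with (6) gives $c(l)\leq(1+C\eta)\beta'$. Together with (2), this proves (i).

*Step 3: a branch contaminates only its own leaf.* Let $k$ be a branch. Suppose that $c(l)>0$ for some $l>k$ with $l\neq\bar k$, and take $\mathbf v=-\mathbf e_l+\lambda(\mathbf e_k+\mathbf e_{\bar k})$.

We have $\mathbf g_j\cdot\mathbf v=O(\beta)$, except when $l=\bar j$, in which case $\mathbf g_j\cdot\mathbf v\approx-\beta'$. By (4), $\mathbf b=o(1)$ and $\mathbf b^-=O(\beta)=o(1/u)$. Consequently
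$$\mathbf m\cdot\tilde{\mathbf v}\leq-\theta_1/2+o(1),\qquad\langle\mathbf c,\tilde{\mathbf v}\rangle=\lambda+o(1).$$

Call an observation *active* if its value for $\mathbf c$ is at least the $q$th largest one. Because of the axial observations, an active value is at least $3nu\|\mathbf c^-\|_\infty\geq\beta u$. The following observations are therefore inactive.

- Ordinary observations, whose values are at most $2nu\|\mathbf c^-\|_\infty$.
- Axial observations of source $l$, and relays $(\pi,k',\bar k')$ with $k'\neq k$. Their values are negative.
- Relays with first index $j\neq\pi$. Indeed, $j$ has level at most $L-3$, so that $c(j)=o(\beta)$ by (3), and their values are at most $o(\beta u)$.

The remaining axial observations have values at most $o(1)$ for $\tilde{\mathbf v}$. The relays $(\pi,k,\bar k)$ have values at most $J-\lambda H+o(1)<0$ for $\tilde{\mathbf v}$. The derivative of $D$ at $\mathbf c$ in the direction $\tilde{\mathbf v}$ is at most the largest of these values over the active observations, hence at most $o(1)$. The derivative of $F$ is thus negative, which contradicts (5) for a small multiple of $\mathbf v$.

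We conclude that $-O(\beta)\leq c(l)\leq0$ for all $l>k$ other than $\bar k$. By (3), we then have $c(j)=O(\beta)$ for $j<k$. Statements (ii) and (iii) follow from (2) and condition 4. □

### 4.3. Rates and inconsistency

**Theorem 3** (*Lower bounds*). *Assume (S) and (T$_\nu$), with $q$ fixed and $\tau=O(N^{-1/2})$.*

*(a) If $2\leq k\leq n-1$ and $k-1<\nu/2$, then for every $\Gamma>0$,*
$$\liminf_NP\big(d_k\geq\Gamma N^{(k-1)/\nu-1/2}\big)>0.$$

*(b) If $\nu$ is an even integer and $n\geq\nu/2+2$, then deflation is not consistent.*

*(c) If $r\geq2$ is an integer and $n\geq\nu/2+2r-1$, then for every $\zeta>0$,*
$$\liminf_NP\Big(\Big\|\mathbf c_{n-r+1}-\frac{\mathbf e_{n-r+1}+\dots+\mathbf e_n}{\sqrt r}\Big\|\leq\zeta\Big)>0.$$
*Along an infinite sequence of observations, this event almost surely occurs for infinitely many $N$.*

**Proof.** (a) Take $h=r=1$, $L=k$ and $a=1$. Then $\beta_{k-1}\to0$. On $\Omega_N$ and for large $N$, Lemma 4 gives
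$$\|\mathbf c_k-\mathbf e_k\|\leq\tfrac14\quad\text{and}\quad c_k(k+1)\geq\tfrac12\beta_{k-1}.\tag7$$
Hence $d_k\geq\beta_{k-1}/2$. It suffices to choose $\eta$ small and to apply Lemma 3.

(b) Use the same tree with $k=\nu/2+1$. Now $\beta_{k-1}=(T+1)\eta^{-k}a^{k-1}$ does not depend on $N$. There is an $a>0$ such that (7) holds on $\Omega_N$ for all large $N$. Otherwise we could select counterexamples with $a\to0$ and $u\to\infty$, against Lemma 4. For this $a$, Lemma 3 shows that $d_k$ exceeds a positive constant with probability bounded away from zero.

(c) Take $L=\lceil\nu/2\rceil$ and $a=1$, and choose $h\geq1$ such that the leaves are the last $r$ sources. Then $\gamma\doteq\beta_{L-1}$ tends to zero, whereas $\gamma u\geq1/\eta$. Consider step $n-r+1$ on $\Omega_N$. By Lemma 4 and (3), every feasible $\mathbf c$ satisfies
$$c(j)=-g_j(\bar j)\,c(\bar j)+o(\gamma),\qquad g_j(\bar j)\approx\gamma,\tag8$$
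for each branch $j$. Its entries at sources that are neither branches nor leaves are $O(\beta_{L-2})=o(\gamma)$.

Let $\mathbf v$ be the equal mixture in the statement. The norm of $\tilde{\mathbf v}$ tends to one, and $b(j)\approx-\gamma/\sqrt r$ for each branch. For $\tilde{\mathbf v}$, the axial observations of the branches have values $\approx4nu\gamma/\sqrt r$. Ordinary observations have values at most $2nu\gamma/\sqrt r$, and all other values are at most $o(\gamma u)$.

The term $\mathbf c\cdot\mathbf m$ is bounded by $C\leq C\eta\gamma u$ in absolute value. The minimizer $\mathbf c$ therefore satisfies $D(\mathbf c)\leq(1+C\eta)4nu\gamma/\sqrt r$. The axial observations then give
$$\|\mathbf c^-\|_\infty\leq(1+C\eta)\gamma/\sqrt r.$$
By (8), each leaf has a weight between $-o(1)$ and $(1+C\eta)/\sqrt r$. The squares of these $r$ weights add up to $1+o(1)$. Hence $\|\mathbf c-\mathbf v\|\leq C\eta$, and Lemma 3 applies.

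Finally, the event that $\Omega_N$ occurs infinitely often has positive probability and is invariant under finite permutations of the observations. The Hewitt–Savage zero–one law shows that it is almost sure. □

For $n\geq4$, part (b) with $\nu=2(n-2)$ shows that the moment condition of Theorem 2(a) cannot be weakened when $q$ is fixed. The mixture in part (c) has an SIR of $-10\log_{10}(r-1)$ dB.

## 5. Sources for which failure is frequent

Theorem 3 applies to all sources that satisfy (S) and (T$_\nu$), but the probabilities in its proof are small. For suitable sources, the failure essentially depends on the sign of one sample correlation.

**Theorem 4** (*Probability of failure at the threshold*). *Let $n\geq4$, $\nu=2(n-2)$, $q=1$ and $\tau=0$.*

*(a) Under (S) and (T$_\nu$), we have $\limsup_NP(\max_kd_k\geq\zeta)\leq1/2$ for every $\zeta>0$.*

*(b) For every $\eta>0$, there exist $\zeta>0$ and sources satisfying (S) and (T$_\nu$) such that $\liminf_NP(d_{n-1}\geq\zeta)\geq1/2-\eta$.*

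**Proof.** (a) The event $R_{12}\leq0$ has limiting probability $1/2$. On this event $\tilde{\mathbf e}_2=\mathbf e_2-R_{12}\mathbf e_1$ is non-negative, so that $d_2=O(\rho)$ by Lemma 2(a) and $\mathscr P_3$. Lemma 2(b) then gives $d_{n-1}=O(\rho M^{n-3})=o_P(1)$, and (3) handles the last row.

(b) *The sources.* Let $p_i\doteq p4^{-i}$ with $p$ small. Source $i$ is zero with probability $p_i$. Otherwise it equals $w_i$ with probability $1-\omega$, and $w_iX$ with probability $\omega$, where $P(X>x)=x^{-\nu}$ for $x\geq1$. The scale $w_i$ makes the variance equal to one. As $\omega\to0$,
$$\theta_i\to\sqrt{(1-p_i)/p_i},\qquad\theta_i/w_i\to1-p_i.$$
Assumptions (S) and (T$_\nu$) thus hold for small $\omega$.

*The event.* Put $u\doteq(\omega N)^{1/\nu}$. For $2\leq k\leq n-1$, let $Y_k$ be the largest $s_{k-1}(t)$ among the observations with $s_k(t)=0$, attained at $t_k$. Consider the following conditions.

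1. $s_l(t_k)=w_l$ for all $l>k$.
2. $s_{k-1}(t)\leq Y_k/2$ whenever $s_k(t)=s_{k+1}(t)=0$.
3. Some observation is zero, and $\|\mathbf m-\boldsymbol\theta\|+\max_i|\hat\sigma_i-1|\leq\omega$. Moreover $Y_k\geq u/\Gamma$, $M\leq\Gamma u$, $\rho\leq\Gamma/\sqrt N$, and one can take $\Lambda=u/\Gamma$.
4. $R_{12}\geq1/(\Gamma\sqrt N)$.

By independence, condition 1 fails with probability at most $\sum_l(p_l+\omega)$ for each $k$.

For condition 2, split the observations with $s_k=0$ according to whether $s_{k+1}=0$. The two rescaled maxima of $s_{k-1}$ converge to independent Fréchet variables, with intensities in the ratio $p_{k+1}:1-p_{k+1}$. The first one exceeds half of the second with probability at most $2^\nu p_{k+1}$.

Divided by $u$, the maxima in condition 3 have Fréchet limits whose scales are bounded above and below, uniformly in small $\omega$. The $\sqrt NR_{ij}$ have standard Gaussian limits. We can therefore fix $p$, and then $\Gamma$, such that for all small $\omega$ the four conditions hold together with lower limiting probability at least $1/2-\eta$.

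*The propagation.* Consider any sequence of such samples with $\omega\to0$ and $u\to\infty$. It is regular for the limit of $\boldsymbol\theta$. Put $\beta_\ell\doteq N^{-1/2}u^\ell$, so that $\beta_{n-2}=\sqrt\omega\to0$. For $2\leq k\leq n-1$, Lemma 2(b) and $\mathscr P_1$ give $\mathbf c_k=\mathbf e_k+O(\beta_{k-1})$ and $\mathbf c_k^-=O(\beta_{k-2})$.

Suppose that $\beta\doteq g_{k-1}(k)$ is positive and of exact order $\beta_{k-2}$. This holds for $k=2$ by condition 4. Let $Z\doteq\beta Y_k$, which has exact order $\beta_{k-1}$. Consider $\mathbf v=\mathbf e_k+\frac Z{2w_{k+1}}\mathbf e_{k+1}$. By (3) and (4), both $\mathbf c_k$ and $\tilde{\mathbf v}$ have weight $-\beta(1+o(1))$ on source $k-1$, and weights $o(\beta)$ on the earlier sources.

For $\tilde{\mathbf v}$, the observations with $s_k>0$ have negative values. The others have values at most $Z/2+o(Z)$: either $s_{k+1}\geq w_{k+1}$, or condition 2 applies. Hence
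$$F(\mathbf c_k)-m_k\leq(1-p_{k+1})\frac Z2+\frac Z2+o(Z).$$
On the other hand, let $y_l\doteq w_lc_k^+(l)$ for $l>k$. Eq. (1), the zero observation and observation $t_k$ give
$$\begin{aligned}F(\mathbf c_k)-m_k&\geq\sum_{l>k}(1-p_l)y_l+\max\Big\{0,Z-\sum_{l>k}y_l\Big\}-o(Z)\\&\geq(1-p_{k+2})Z-p_{k+1}y_{k+1}-o(Z).\end{aligned}$$
The second line uses $\max\{0,x\}\geq(1-p_{k+2})x$, and $p_l\leq p_{k+2}$ for $l\geq k+2$. Since $p_{k+2}=p_{k+1}/4$, the two bounds imply $y_{k+1}\geq Z/4-o(Z)$. By (2), $g_k(k+1)$ is positive and of exact order $\beta_{k-1}$, which continues the induction.

At $k=n-1$, we find $d_{n-1}\geq c_0\sqrt\omega$, where $c_0>0$ depends only on $n$, $p$ and $\Gamma$. As in the proof of Theorem 3(b), this holds for one small $\omega$ and all large $N$. □

## 6. Conclusion

For non-negative unbounded sources with an atom at zero, the orthogonality constraint decides whether LAE deflation is exact or can fail. With a fixed number of order statistics and a tolerance $O(N^{-1/2})$, each additional source costs two more moments. With a larger vanishing tolerance, finite variances suffice for exact recovery. This gives a rigorous reason for the loose constraint of [5]. Symmetric separation also restores consistency, as does a fast enough growth of $q=o(N)$.

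The results concern global minimizers, noiseless mixtures and a fixed number of sources. The lower bounds require power tails and a fixed $q$. They do not apply to the sparse sources of the MLSP 2006 competition, whose exponential tails are covered by Theorem 2. Under (T$_\nu$), consistency is settled for every $n$ when $\nu$ is an even integer. For other values of $\nu$, the single case $n=\lceil\nu/2\rceil+2$ remains open.
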